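# Random Demonstrations Teach a Sequential MCE-IRL Learner in Θ(log²(1/ε)) Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Teaching algorithms for inverse reinforcement learning (IRL) are usually compared with an agnostic teacher that shows random rollouts of the optimal policy. We consider the following question: How fast does this baseline teach? For the sequential MCE-IRL learner of Kamalaruban et al. (2019) with linear rewards, we prove that over $T$ steps the reward parameter stays within $O(\log T)$ of a reflected Brownian motion, with high probability. The reflection takes place in the cone of rewards that explain the expert. Suppose that the learning rate is constant and the expert's return from some initial state is random. Then, for almost every linear parametrization of the features, $\Theta(\delta^{-2}\log^2(1/\epsilon))$ random demonstrations are necessary and sufficient for error $\epsilon$ with probability $1-\delta$, as $\epsilon\to0$. At fixed confidence, choosing tasks adaptively saves at most a constant factor. Finally, we give a three-state environment in which the greedy omniscient teacher is exponentially slower than the baseline and the blackbox teacher does not converge.

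## 1 Introduction

In learning from demonstrations, an agent acquires a skill by watching an expert. An IRL agent does so by fitting a reward function to the observed behavior and then planning with that reward [Ng and Russell, 2000]. Maximum Causal Entropy (MCE) IRL is a standard method of this kind [Ziebart, 2010].

Kamalaruban et al. (2019) asked how a teacher should select demonstrations for an MCE-IRL learner that takes one gradient step per demonstration. Their OmniTeacher steers the learner greedily towards a target parameter. It needs $O(\log\frac1\epsilon)$ steps under a richness assumption, which requires a suitably aligned gradient to be available at every step. Their BboxTeacher uses only tests of the learner's policy. In experiments, both outperform Agnostic, the teacher that draws demonstrations at random. Later work keeps this baseline [Troussard et al., 2020; Yengera et al., 2021], but to our knowledge its teaching complexity has not been determined.

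One would expect that complexity to be polynomial in $1/\epsilon$. Imitating an optimal policy resembles logistic regression on separable data, where the gradient vanishes with the error and a fixed learning rate gives error of order $1/T$ [Nacson et al., 2019]. However, a demonstration also records chance events. A student driver who watches the instructor sees heavy traffic on one day and an empty road on the next. The MCE-IRL learner revises its reward after such events even when its own driving is nearly flawless. In this paper, we show that these revisions make learning exponentially faster.

### 1.1 Overview of Our Approach

The rewards for which the expert is optimal form a polyhedral cone. Deep inside the cone, the learner makes almost no mistakes and its parameter performs a random walk. Near the boundary, its mistakes produce a gradient that pushes it back inside. We turn this picture into a coupling with a reflected Brownian motion (Theorem 1), and use it in two settings:

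- In the *agnostic* setting, we determine the teaching complexity in both $\epsilon$ and $\delta$ (Theorem 2). Noise of rank one is generically enough, in any dimension. Averaging the parameters gives expected error $\exp(-\Theta(T^{1/3}))$ (Theorem 3).
- In the *interactive* setting, no adaptive choice of initial states improves the order $\log^2\frac1\epsilon$ (Theorem 4). Selecting among rollouts can do harm: in a simple environment, OmniTeacher cancels the useful noise and BboxTeacher biases it (Theorem 5).

All rates concern a fixed instance at high accuracy. The constants depend on the instance and can be large.

## 2 Problem Setup

We use the framework of Kamalaruban et al. (2019) with linear rewards.

### 2.1 Environment

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal T,\gamma,P_0,R^E)$ be a finite MDP with $\gamma\in(0,1)$, and let $\mathcal S_0$ be the support of $P_0$. The reward is $R^E=\langle w,\phi\rangle$ for features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Write $\nu^\pi$ for the expected discounted return of $\pi$ from $P_0$, and assume that not all policies have the same $\nu^\pi$.

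The expert policy $\pi^E$ is stationary and optimal, and gives positive probability to every optimal action. The last requirement is automatic when optimal actions are unique.

For a trajectory $\xi$, let $\mu^\xi=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\phi(s_\tau,a_\tau)$. Let $\mu^{\pi,s}$ be its mean under $\pi$ started at $s$, and let $\rho^{\pi,s}$ be the corresponding normalized occupancy measure.

### 2.2 Learner and Teachers

The learner follows the soft Bellman policy $\pi_\lambda(a\mid s)=e^{Q_\lambda(s,a)-V_\lambda(s)}$, where
$$V_\lambda(s)=\log\sum_a e^{Q_\lambda(s,a)},\qquad Q_\lambda(s,a)=\langle\lambda,\phi(s,a)\rangle+\gamma\sum_{s'}\mathcal T(s'\mid s,a)V_\lambda(s').$$
At step $t$, it receives a trajectory $\xi_t$ of $\pi^E$ with initial state $s_t\in\mathcal S_0$, and sets
$$\lambda_{t+1}=\lambda_t+\eta_t\big(\mu^{\xi_t}-\mu^{\pi_{\lambda_t},s_t}\big).\tag{1}$$
The initial parameter $\lambda_1$ and the deterministic learning rates $\eta_1\ge\eta_2\ge\dots>0$ are arbitrary. The original learner also projects onto a large ball. We take that ball large enough for the projection to be inactive.

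We compare four kinds of teacher:

- **Agnostic** draws $s_t\sim P_0$ and shows a fresh rollout of $\pi^E$.
- A **task-selecting teacher** chooses $s_t$ by any rule, with full knowledge of the learner and the history, and shows a fresh rollout.
- **OmniTeacher** fixes a target $\lambda^*$ and picks the expert trajectory that minimizes $\|\lambda_{t+1}-\lambda^*\|$.
- **BboxTeacher** runs $k$ test rollouts of the learner from each initial state, once every $B$ steps. It picks the expert trajectory whose return differs most from the learner's estimated return from the same state.

### 2.3 Feasible Rewards and Demonstration Noise

For $s\in\mathcal S_0$ and a deterministic stationary policy $\sigma$, put $g_{s,\sigma}=\mu^{\pi^E,s}-\mu^{\sigma,s}$. The cone of feasible rewards [Ng and Russell, 2000] is
$$K=\{z\in\mathbb R^d:\ \langle z,g_{s,\sigma}\rangle\ge0\text{ for all }s,\sigma\}.$$
It contains $w$ but not $-w$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}K$. Let $\mathcal B\subset\operatorname{span}K$ be the set of inward unit normals to the facets of $K$. The distance from $z\in K$ to the relative boundary of $K$ is
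$$h(z)=\min_{b\in\mathcal B}\langle b,z\rangle .$$

The *noise* of a demonstration is $\zeta_t=\mu^{\xi_t}-\mu^{\pi^E,s_t}$. Under Agnostic, these vectors are i.i.d., bounded and centered, with a covariance that we denote by $\Sigma$. We call the instance **non-degenerate** if $b^\top\Sigma b>0$ for every $b\in\mathcal B$.

This condition holds if $\Sigma$ is positive definite, but it requires much less. Replacing $\phi$ by $M\phi$, for an invertible matrix $M$, leaves the learner's classes of rewards and policies unchanged.

**Proposition 1.** *If $\Pi\Sigma\Pi\ne0$, then the instance with features $M\phi$ is non-degenerate for Lebesgue-almost every $M$.*

Since $w\in K$, the hypothesis holds whenever the expert's return from some initial state has positive variance. If optimal actions are unique, then $\Pi=I$ and the hypothesis is just $\Sigma\ne0$.

### 2.4 Teaching Objective

The learner's error is $\operatorname{err}(\lambda)=\nu^{\pi^E}-\nu^{\pi_\lambda}$. The complexity $N(\epsilon,\delta)$ of a teacher is the least $T$ with $\mathbb P(\operatorname{err}(\lambda_{T+1})>\epsilon)\le\delta$.

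Positive constants $c,C,C_0,\dots$ may depend on $\mathcal M,\phi,\pi^E,\lambda_1,\eta_1$, and $c,C$ may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. All bounds are stated for $T\ge2$.

## 3 Agnostic Teaching Setting

In this section, we reduce the teaching objective to a geometric one and introduce the process that the learner follows.

### 3.1 Error and Margin

The first lemma, proved in Appendix A, shows that the error is exponentially small in the depth of the parameter inside $K$.

**Lemma 1.** *There is a Lipschitz, positively homogeneous function $m:\mathbb R^d\to[0,\infty)$ such that*
$$\operatorname{err}(\lambda)\asymp e^{-m(\lambda)}\ \text{ on }\mathbb R^d,\qquad m\asymp h\ \text{ on }K.$$
*Moreover, $\langle w,b\rangle>0$ for all $b\in\mathcal B$.*

Teaching must therefore move the parameter a distance of order $\log\frac1\epsilon$. The next lemma shows that only noise can do so quickly.

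**Lemma 2.** *For every sequence of expert demonstrations,*
$$\max_{t\le T+1}\|\lambda_t\|\le C(\log T+Z_T),\qquad Z_T:=\max_{n\le T}\Big\|\sum_{t\le n}\eta_t\zeta_t\Big\|.$$

### 3.2 Limiting Process

Let $W$ be a Brownian motion with covariance $\Sigma$. The reflected Brownian motion in $K$ is the continuous $K$-valued process
$$X_t=X_0+\Pi W_t+R_t,\qquad R_t=\sum_{b\in\mathcal B}b\,\ell_b(t).\tag{2}$$
Each $\ell_b$ is continuous and nondecreasing, starts at $0$, and increases only when $\langle b,X_t\rangle=0$.

For every continuous driving path and every $X_0\in K$, the solution $X$ exists, is unique, and is nonanticipative [Tanaka, 1979; Dupuis and Ishii, 1991]. In particular, $X$ is a Markov process. We take $X_0=0$ unless stated otherwise. Because $K$ is a cone, $(X_{at})_t$ then has the same law as $(\sqrt a\,X_t)_t$.

## 4 Agnostic Teaching Setting: Analysis

Throughout this section the teacher is Agnostic. The proofs are in Appendix B.

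### 4.1 Convergence to the Process $X$

Let $\Gamma_T=\sum_{t\le T}\eta_t^2$. Define $\lambda(t)$ and $\Gamma(t)$ by linear interpolation from $\lambda(n)=\lambda_{n+1}$ and $\Gamma(n)=\Gamma_n$.

**Theorem 1.** *For every instance and every $T$, the learner and $X$ can be defined on one probability space so that, for all $x\ge0$,*
$$\mathbb P\Big(\sup_{t\le T}\|\lambda(t)-X_{\Gamma(t)}\|>C\log T+x\Big)\le Ce^{-cx}.$$

The theorem requires neither non-degeneracy nor a small learning rate. For a constant rate $\eta$, it gives the limits in distribution
$$\frac{\lambda_T}{\eta\sqrt T}\Rightarrow X_1,\qquad \frac{-\log\operatorname{err}(\lambda_T)}{\eta\sqrt T}\Rightarrow m(X_1).$$

### 4.2 Distance from the Boundary

These limits imply fast learning only if $X_1$ avoids the boundary of $K$. When $\Sigma$ has low rank, the range of the noise may miss the interior of $K$ entirely. The reflections still carry the process inside.

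**Lemma 3.** *For a non-degenerate instance, the following hold.*

1. *$\mathbb P(h(X_1)\le x)\asymp\min\{1,x\}$ for $x>0$.*
2. *$\mathbb P\big(\int_0^1h(X_t)\,dt\le c/\sqrt n\big)\le e^{-n/32}$ for all integers $n\ge1$.*

### 4.3 Convergence to the Expert's Return

Our main result follows from Lemma 1, Theorem 1 and Lemma 3.

**Theorem 2.** *Let the instance be non-degenerate. For all $\epsilon\le T^{-C_0}$,*
$$\mathbb P\big(\operatorname{err}(\lambda_{T+1})>\epsilon\big)\asymp\min\Big\{1,\frac{\log(1/\epsilon)}{\sqrt{\Gamma_T}}\Big\}.\tag{3}$$
*If the learning rate is constant, then for all $\delta\le\frac12$ and $\epsilon\le\delta^{C_1}$,*
$$N(\epsilon,\delta)\asymp\frac{\log^2(1/\epsilon)}{\delta^2}.$$

In contrast, if $\Pi\Sigma\Pi=0$, then $X\equiv0$. Theorem 1 and Lemma 1 then give error at least $T^{-C}$ with high probability. With Proposition 1, this yields a dichotomy for a constant rate and almost every parametrization. Agnostic needs $\Theta(\log^2\frac1\epsilon)$ demonstrations if $\Pi\Sigma\Pi\neq0$, and at least $\epsilon^{-c}$ otherwise.

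Equation (3) also shows that the *expected* error of the last parameter decays only polynomially, because the learner has a polynomially small chance of being near the boundary. Averaging removes this effect.

**Theorem 3.** *Let the instance be non-degenerate and the learning rate constant. Then $\bar\lambda_T=\frac1T\sum_{t\le T}\lambda_t$ satisfies*
$$\mathbb E\operatorname{err}(\bar\lambda_T)=\exp\big(-\Theta(T^{1/3})\big)\qquad(T\to\infty).$$

## 5 Interactive Teaching Setting

We now compare informed teachers with the baseline.

**Selecting tasks.** The noise remains centered however the initial states are chosen, which limits what such choices can achieve.

**Theorem 4.** *For every instance, every task-selecting teacher and every $\epsilon\le T^{-C_0}$,*
$$\mathbb P\Big(\min_{t\le T+1}\operatorname{err}(\lambda_t)\le\epsilon\Big)\le2d\exp\Big(-\frac{c\log^2(1/\epsilon)}{\Gamma_T}\Big).$$

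At a constant rate and fixed confidence, Agnostic is thus optimal among these teachers on non-degenerate instances, up to a constant factor. With the common schedule $\eta_t=t^{-1/2}$, all of them need at least $\epsilon^{-c}$ demonstrations.

**Selecting rollouts.** Since $Z_T\le CT$, Lemmas 1 and 2 show that every teacher needs $\Omega(\log\frac1\epsilon)$ demonstrations. On a non-degenerate instance with a constant rate and fixed confidence, the gain over Agnostic is therefore at most quadratic. The loss can be much larger.

Consider an MDP with three states, *start*, *bonus* and *end*, three actions $a_0,a_+,a_-$, and $\gamma=\frac12$. From *start*, the only initial state, every action leads to *bonus* with probability $\frac14$ and to *end* otherwise. All other transitions lead to *end*. The features are
$$\phi(\text{start},a_\pm)=-(\pm1,1),\qquad\phi(\text{bonus},\cdot)=(8,0),$$
and zero elsewhere. Let $w=(1,2)$, so that the expert plays $a_0$ at *start*.

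**Theorem 5.** *In this environment, let $\lambda_1=0$ and let $\eta_t=\eta$ for any $\eta>0$.*

1. *Agnostic has $N(\epsilon,\delta)=\Theta(\log^2\frac1\epsilon)$ for each fixed $\delta\le\frac12$.*
2. *OmniTeacher has $\operatorname{err}(\lambda_t)\ge e^{-9\eta/2}/(4t)$ for every $t$ and every target $\lambda^*$. It therefore needs $\Omega(1/\epsilon)$ demonstrations.*
3. *For every $(B,k)$, BboxTeacher has $\sup_t\mathbb P(\operatorname{err}(\lambda_t)\le\epsilon)\le C\epsilon^c$, with constants that may also depend on $B$. If it observes the learner's policy exactly, the error never falls below $\frac12$.*

The proof is in Appendix C. The second statement is consistent with the guarantee of Kamalaruban et al. (2019), which is conditional on richness.

## 6 Related Work

**Teaching IRL learners.** The learner and the three named teachers come from Kamalaruban et al. (2019), who build on iterative machine teaching [Liu et al., 2017]. Yengera et al. (2021) prove linear convergence for a curriculum based on difficulty scores. They assume richness and an expert that is itself a soft Bellman policy. Lessard et al. (2019) show that greedy teaching of a least-squares learner can be arbitrarily worse than optimal teaching. Theorem 5 separates greedy teaching from *random* teaching.

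**Rates for IRL.** Existing guarantees for entropy-regularized IRL from sampled trajectories are polynomial. They include the stochastic gradient analysis of Zeng et al. (2022) and the $O(1/n)$ bounds of Schlaginhaufen and Kamgarpour (2026) for empirical risk minimization over a bounded parameter set. These results allow more general experts and environments. Ours concern an optimal expert and the particular update (1).

**Gradient descent on separable data.** With a fixed learning rate, the parameter grows like $\log T$ in the maximum-margin direction [Soudry et al., 2018; Nacson et al., 2019]. Faster rates have been obtained from large or growing learning rates [Wu et al., 2024]. The closest rates to ours are those of Kale et al. (2026). They obtain an $O(\log^2\frac1\epsilon)$ hitting time with learning rates as large as $1/\epsilon$, and loss $\exp(-\Omega(T^{1/3}))$ with an increasing schedule. Here the learning rate is bounded, and the acceleration comes from noise that persists at zero error.

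**Diffusion limits and reflection.** Li et al. (2022) derive a diffusion on a manifold of minimizers as the learning rate tends to zero. Keslin and Wu (2026) give strong Gaussian approximations for constant-rate SGD around a minimizer. Our limit is a reflected process, although the algorithm has no constraint.

Several of our tools are classical. Lemma 5 is a continuous form of the perceptron cycling theorem [Block and Levin, 1970]. Its Lyapunov argument follows ideas used for Lipschitz continuity of polyhedral Skorokhod maps [Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001]. Lemma 6 is a variant of the drift bound of Hajek (1982). Controlling the time spent near a boundary through local time is also standard [Revuz and Yor, 1999].

## 7 Conclusions

We determined the behavior of the sequential MCE-IRL learner under random demonstrations. Its parameter follows a reflected Brownian motion in the cone of feasible rewards. In generic stochastic instances with a constant learning rate, this gives teaching complexity $\Theta(\log^2\frac1\epsilon)$, an order that no selection of tasks improves.

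Informed teachers can still improve the constants, which matter at the moderate accuracies used in experiments. Finding the dependence of these constants on the dimension and the number of tasks is a natural next step. Another is to treat non-linear rewards, for which the noise depends on the current parameter.

## A Soft Bellman Policies and the Feasible Cone

Let $V^*_\lambda$ and $Q^*_\lambda$ be the unregularized optimal value functions for the reward $\langle\lambda,\phi\rangle$. Define
$$\Delta_\lambda(x,a)=V^*_\lambda(x)-Q^*_\lambda(x,a),\quad G_\sigma(\lambda)=\sum_{x\in\mathcal S}\Delta_\lambda(x,\sigma(x)),\quad d_s(\lambda)=-\min_\sigma\langle\lambda,g_{s,\sigma}\rangle.$$
These functions of $\lambda$ are nonnegative, Lipschitz and positively homogeneous. For a stationary policy $\pi$, the performance difference identity reads
$$\langle\lambda,\mu^{\pi^E,s}-\mu^{\pi,s}\rangle+d_s(\lambda)=\sum_{x,a}\rho^{\pi,s}(x,a)\Delta_\lambda(x,a).$$
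Hence $\pi$ is optimal for $\lambda$ from $s$ exactly when $\Delta_\lambda$ vanishes on every pair that $\pi$ visits from $s$. The identity also gives
$$\langle\lambda,g_{s,\sigma}\rangle+d_s(\lambda)\le G_\sigma(\lambda).\tag{4}$$

It is classical that every occupancy measure is a mixture of deterministic ones. We need the size of the weights.

**Lemma 4.** *There are probability weights $p_\sigma(\lambda)\asymp e^{-G_\sigma(\lambda)}$ such that $\mu^{\pi_\lambda,s}=\sum_\sigma p_\sigma(\lambda)\mu^{\sigma,s}$ for every $s$.*

*Proof.* Let $\mathcal T_\pi$ be the state transition matrix of $\pi$, and let $A_\pi=I-\gamma\mathcal T_\pi$. The eigenvalues of this real matrix lie within $\gamma$ of $1$, so
$$(1-\gamma)^{|\mathcal S|}\le\det A_\pi\le(1+\gamma)^{|\mathcal S|}.$$
For any reward, Cramer's rule expresses the value of $\pi$ at $s$ as a determinant divided by $\det A_\pi$. In both determinants, row $x$ is the $\pi(\cdot\mid x)$-average of the rows for the individual actions. By multilinearity, the value of $\pi$ is the average of the values of the policies $\sigma$, with probability weights
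$$p_\sigma=\frac{\det A_\sigma}{\det A_\pi}\prod_x\pi(\sigma(x)\mid x).$$
Apply this to $\pi_\lambda$ and to each coordinate of $\phi$. The soft and unregularized value functions differ by at most $\log|\mathcal A|/(1-\gamma)$. Thus $\pi_\lambda(a\mid x)\asymp e^{-\Delta_\lambda(x,a)}$, which gives the estimate for $p_\sigma$. ∎

The update (1) can now be written as
$$\lambda_{t+1}=\lambda_t+\eta_t\zeta_t+\eta_t\sum_\sigma p_\sigma(\lambda_t)\,g_{s_t,\sigma}.\tag{5}$$

### A.1 Proof of Lemma 1

Set $m(\lambda)=\min\{G_\sigma(\lambda):\nu^\sigma<\nu^{\pi^E}\}$. By Lemma 4,
$$\operatorname{err}(\lambda)=\sum_\sigma p_\sigma(\lambda)(\nu^{\pi^E}-\nu^\sigma)\asymp e^{-m(\lambda)}.$$

We claim that $\langle w,g_{s,\sigma}\rangle=0$ if and only if $\Pi g_{s,\sigma}=0$. The "if" direction holds because $w\in K$. Conversely, suppose that $\langle w,g_{s,\sigma}\rangle=0$. Then $\sigma$, started at $s$, uses only optimal actions, so every pair it visits is also visited by $\pi^E$ from $s$. For $z\in K$, the function $\Delta_z$ vanishes on these pairs. Therefore $\langle z,g_{s,\sigma}\rangle=0$, which proves the claim.

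Each $b\in\mathcal B$ is a positive multiple of some nonzero $\Pi g_{s,\sigma}$, so $\langle w,b\rangle>0$. By Farkas' lemma, each $\Pi g_{s,\sigma}$ is a nonnegative combination of $\mathcal B$. If $\sigma$ is suboptimal, this combination is nonzero for some $s$. For $z\in K$, inequality (4) then gives $G_\sigma(z)\ge\langle z,g_{s,\sigma}\rangle\ge c\,h(z)$. Thus $m\ge ch$ on $K$.

Finally, let $z$ lie on a facet of $K$. Some pair $(s,\sigma)$ satisfies $\langle z,g_{s,\sigma}\rangle=0<\langle w,g_{s,\sigma}\rangle$. Then $\Delta_z(x,\sigma(x))=0$ at every state that $\sigma$ visits from $s$. Redefine $\sigma$ at the other states to be greedy for $Q^*_z$. This preserves $g_{s,\sigma}$, so $\sigma$ remains suboptimal, and now $G_\sigma(z)=0$. The Lipschitz function $m$ therefore vanishes on the relative boundary, and $m\le Ch$ on $K$. ∎

### A.2 Proof of Proposition 1

Let the columns of $E$ be an orthonormal basis of $\operatorname{span}K$. With features $M\phi$, the cone becomes $M^{-\top}K$, and the projection onto its span is
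$$\Pi'=M^{-\top}EHE^\top M^{-1},\qquad H=(E^\top M^{-1}M^{-\top}E)^{-1}.$$
The new facet normals are positive multiples of $\Pi'Mb$, for $b\in\mathcal B$.

Fix $\zeta$ in the support of the noise with $E^\top\zeta\neq0$. Then
$$\langle\Pi'Mb,M\zeta\rangle=(E^\top b)^\top H\,(E^\top\zeta)$$
is a rational function of $M$. It is not identically zero, since both vectors are nonzero and $H$ takes every positive definite value. For almost every $M$, it is therefore nonzero for all $b$. The noise is centered, so its variance along each new normal is positive. ∎

## B Proofs

### B.1 Two Auxiliary Lemmas

**Lemma 5.** *Fix $a_1,\dots,a_n\in\mathbb R^d$. Let $\theta>0$ and $z(t)=\sum_ia_ik_i(t)$, where each $k_i$ is continuous and nondecreasing with $k_i(0)=0$. Suppose that $k_i$ increases only when $\langle z(t),a_i\rangle\le\theta$. Then $\|z(t)\|\le C\theta$, where $C$ depends only on $a_1,\dots,a_n$.*

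*Proof.* By scaling, take $\theta=1$. We may assume that some $a_i$ is nonzero. Let $U$ range over the spans of subsets of the $a_i$, including $\{0\}$, and let $P_U$ denote orthogonal projection. Put $A=\max_i\|a_i\|$, and let $\alpha>0$ be the minimum of $\|P_{U^\perp}a_i\|$ over pairs with $a_i\notin U$. Choose $0=r_0<r_1<\dots<r_d$ such that
$$\alpha\sqrt{r_{j+1}-r_j}>1+A\sqrt{r_j}.$$
Define $\psi_U(z)=\|P_{U^\perp}z\|^2+r_{\dim U}$ and $\Psi=\max_U\psi_U$.

Suppose that $U$ attains the maximum at $z$ and that $\langle z,a_i\rangle\le1$. We claim that $\langle P_{U^\perp}z,a_i\rangle\le0$. This is clear if $a_i\in U$. Otherwise, let $j=\dim U$. Comparing $U$ with $\{0\}$ gives $\|P_Uz\|^2\le r_j$, so
$$\langle P_{U^\perp}z,a_i\rangle\le1+A\sqrt{r_j}.$$
Comparing $U$ with $U+\mathbb Ra_i$ gives
$$|\langle P_{U^\perp}z,a_i\rangle|\ge\|P_{U^\perp}a_i\|\sqrt{r_{j+1}-r_j}>1+A\sqrt{r_j}.$$
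Together, these inequalities prove the claim.

Use $t+\sum_ik_i(t)$ as the time variable, so that every $k_i$ is Lipschitz. At almost every time, the derivative of $\Psi(z(t))$ equals that of a maximizing $\psi_U(z(t))$. This derivative is $2\sum_i\langle P_{U^\perp}z,a_i\rangle\dot k_i\le0$. Hence $\|z(t)\|^2\le\Psi(z(t))\le\Psi(0)=r_d$. ∎

**Lemma 6.** *Let $D_t$ be an adapted real process with $D_1$ deterministic and $|D_{t+1}-D_t|\le C\eta_t$. Suppose that $\mathbb E[D_{t+1}-D_t\mid\mathcal F_t]\le-c\eta_t$ whenever $D_t\ge C$. Then $\sup_t\mathbb Ee^{\beta D_t}\le C'$, for constants $\beta,C'>0$ depending only on $c,C,\eta_1,D_1$.*

*Proof.* Take $\beta$ small and use $e^y\le1+y+y^2$ for $|y|\le1$. Treating the cases $D_t\ge C$ and $D_t<C$ separately gives
$$\mathbb E[e^{\beta D_{t+1}}\mid\mathcal F_t]\le(1-\beta c\eta_t/2)\,e^{\beta D_t}+C''\eta_t.$$
By induction, $\mathbb Ee^{\beta D_t}\le\max\{e^{\beta D_1},2C''/(\beta c)\}$. ∎

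### B.2 Proof of Lemma 2

Let $S(t)$ interpolate the sums $\sum_{\tau\le n}\eta_\tau\zeta_\tau$ linearly. In (5), consider a term with $\langle\lambda_t,g_{s_t,\sigma}\rangle>\log T$. By (4) and Lemma 4, its weight is at most $C/T$. Over $T$ steps, all such terms contribute a vector of norm at most $C$.

Group the remaining terms by their vector $g\in\{g_{s,\sigma}\}$. For $t\le T$, we obtain
$$\lambda(t)=S(t)+\sum_g g\,k_g(t)+O(1).\tag{6}$$
Each $k_g$ is continuous and nondecreasing, and starts at $0$. Since the steps of the learner are bounded, $k_g$ increases only when $\langle\lambda(t),g\rangle\le C\log T$.

Lemma 5 now applies to $z=\sum_ggk_g$ with $\theta=C(\log T+Z_T)$. Substituting its bound into (6) proves the lemma. ∎

### B.3 Proof of Theorem 1

Let $\theta\ge\log T$.

**Step 1: the learner stays near $K$.** Let $y_t$ be the nearest point of $K$ to $\lambda_t$. Put $D_t=\|\lambda_t-y_t\|$ and $q_t=(\lambda_{t+1}-\lambda_t)/\eta_t$, and let $\mathcal F_t$ be the history before step $t$. Using (5), $\langle y_t,g_{s,\sigma}\rangle\ge0$ and (4), we get
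$$\mathbb E[\langle\lambda_t-y_t,q_t\rangle\mid\mathcal F_t]\le\sum_\sigma p_\sigma(\lambda_t)G_\sigma(\lambda_t)-\sum_sP_0(s)d_s(\lambda_t)\le C-cD_t.$$
The first sum is bounded by Lemma 4. For the second, we used the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

From $D_{t+1}\le\|\lambda_t-y_t+\eta_tq_t\|$ and $\sqrt{1+x}\le1+x/2$, it follows for $D_t>0$ that
$$\mathbb E[D_{t+1}-D_t\mid\mathcal F_t]\le\eta_t(C/D_t-c).$$
By Lemma 6, a union bound and convexity of the distance, except with probability $CTe^{-c\theta}$,
$$\sup_{t\le T}\operatorname{dist}(\lambda(t),K)\le\theta.\tag{7}$$

**Step 2: coupling the noise.** We use the following theorem of Zaitsev (1998). Bounded, centered i.i.d. vectors with identity covariance can be coupled with i.i.d. standard Gaussian vectors so that, for all $x\ge0$, their first $T$ partial sums differ by at most $C\log T+x$, except with probability $e^{-cx}$.

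Apply it to the $\zeta_t$ after a linear change of coordinates on the range of $\Sigma$. Extend the Gaussian sums to a Brownian motion $W'$ with covariance $\Sigma$. Draw the pairs $(s_t,\xi_t)$ from their conditional laws given the $\zeta_t$, so that the learner has the correct law.

Let $f(t)$ be the interpolated partial sum of the $\zeta_t$, minus $W'_t$. Brownian oscillations over unit intervals have Gaussian tails, so $\sup_{t\le T}\|f(t)\|\le\theta$ except with probability $T^Ce^{-c\theta}$.

By a deterministic time change, $\int_0^t\eta_{\lceil u\rceil}dW'_u=W_{\Gamma(t)}$ for a Brownian motion $W$ with covariance $\Sigma$. Since the rates are nonincreasing, summation by parts gives
$$\sup_{t\le T}\|S(t)-W_{\Gamma(t)}\|\le\eta_1\sup_{t\le T}\|f(t)\|\le\eta_1\theta.\tag{8}$$

**Step 3: comparing the reflections.** Let $X$ solve (2) with this $W$, and suppose that (7) and (8) hold. Define
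$$z(t)=\sum_g\Pi g\,k_g(t)-\sum_{b\in\mathcal B}b\,\ell_b(\Gamma(t))\ \in\ \operatorname{span}K.$$
By (2), (6) and (8), we have $z(t)=\Pi\lambda(t)-X_{\Gamma(t)}+O(\theta)$. By (7), it follows that
$$z(t)=\lambda(t)-X_{\Gamma(t)}+O(\theta).$$
We check the hypothesis of Lemma 5 for both families of vectors.

- When $k_g$ increases, $\langle\lambda(t),g\rangle\le C\theta$ and $\langle X_{\Gamma(t)},g\rangle\ge0$. Hence $\langle z,\Pi g\rangle=\langle z,g\rangle\le C\theta$.
- When $\ell_b$ increases, $\langle X_{\Gamma(t)},b\rangle=0$, and $\langle\lambda(t),b\rangle\ge-\theta$ by (7). Hence $\langle z,-b\rangle\le C\theta$.

Lemma 5 gives $\|z(t)\|\le C\theta$. Therefore $\sup_{t\le T}\|\lambda(t)-X_{\Gamma(t)}\|\le C\theta$, except with probability $T^Ce^{-c\theta}$. The coupling does not depend on $\theta$. Taking $\theta=C'\log T+x/C$ with $C'$ large completes the proof. ∎

### B.4 Proof of Lemma 3

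**Size of the reflection.** At first, allow any starting point $X_0\in K$. Let $W^*_t=\max_{u\le t}\|W_u\|$. When $\ell_b$ increases at a time $u\le t$, we have $\langle R_u,b\rangle=-\langle X_0+W_u,b\rangle\le W_t^*$. Lemma 5 and the inequalities $\langle w,b\rangle>0$ give
$$\|R_t\|\le CW^*_t,\qquad\sum_b\ell_b(t)\le C\langle w,R_t\rangle\le CW^*_t.\tag{9}$$

**Upper bound in part 1.** Fix $b\in\mathcal B$. The process $Y=\langle b,X\rangle$ is a nonnegative continuous semimartingale with quadratic variation $(b^\top\Sigma b)t$. Its local times $L^a_t$ have a version that is right-continuous in $a$, and they satisfy [Revuz and Yor, 1999, VI.1.2, VI.1.6, VI.1.7]
$$\tfrac12L_t^a=(Y_t-a)^+-(Y_0-a)^+-\int_0^t\mathbf 1_{\{Y_u>a\}}dY_u,\tag{10}$$
$$(b^\top\Sigma b)\int_0^1\mathbf 1_{\{Y_t\le x\}}dt=\int_0^xL_1^a\,da.\tag{11}$$
By (9) and (10), $\mathbb EL_1^a\le C$, uniformly in $a$ and $X_0$. Applying (11) to each $b$ gives
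$$\mathbb E\int_0^1\mathbf 1_{\{h(X_t)\le x\}}dt\le Cx\qquad\text{for every }X_0\in K.\tag{12}$$

Now take $X_0=0$ and put $F(x)=\mathbb P(h(X_1)\le x)$. By scaling, the left side of (12) equals $\int_0^1F(x/\sqrt t)\,dt$, which is at least $F(x)$. Hence $F(x)\le Cx$.

**Lower bound in part 1.** By (11), $Y$ spends zero time at $0$. Equation (10) therefore gives
$$L^0_t=2\int_0^t\mathbf 1_{\{Y_u=0\}}\langle b,dR_u\rangle.$$
We claim that $\mathbb EL_1^0>0$ for some $b$. Otherwise, since local time is nondecreasing, all the measures $\mathbf 1_{\{\langle b,X\rangle=0\}}\langle b,dR\rangle$ vanish on $[0,1]$ almost surely.

Put $\ell=\sum_b\ell_b$, write $d\ell_b=c_b\,d\ell$, and let $v=\sum_bc_bb$, so that $dR=v\,d\ell$. Then $c_b\langle b,v\rangle=0$ for every $b$, $d\ell$-almost everywhere. Summing over $b$ gives $\|v\|^2=0$, so $R=0$ on $[0,1]$. The nontrivial Brownian motion $\langle b,W\rangle$ would then stay nonnegative on $[0,1]$, an event of probability zero. This proves the claim.

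For this $b$, equation (11), right-continuity and Fatou's lemma give $\int_0^1F(x/\sqrt t)\,dt\ge cx$ for all small $x$. Splitting the integral at $t_0\in(0,1)$ and using the upper bound,
$$cx\le2Cx\sqrt{t_0}+F(x/\sqrt{t_0}).$$
A small fixed $t_0$ yields $F(x)\ge c'x$ for small $x$. Monotonicity of $F$ extends the bound to all $x>0$.

**Part 2.** Choose $x_0>0$ so that the right side of (12) is at most $\frac12$. Divide $[0,1]$ into $n$ equal intervals. Let $U_j\in[0,1]$ be the fraction of the $j$-th interval on which $h(X_t)>x_0/\sqrt n$.

By the Markov property, scaling and (12), each $U_j$ has conditional mean at least $\frac12$ given the past. Azuma's inequality gives $\frac1n\sum_jU_j>\frac14$, except with probability $e^{-n/32}$. On that event, $\int_0^1h(X_t)\,dt>x_0/(4\sqrt n)$. ∎

### B.5 Proofs of Theorems 2–4

Write $\Lambda=\log(1/\epsilon)$. We begin with Theorem 4, which is used for Theorem 2.

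*Proof of Theorem 4.* Lemma 1 gives $\operatorname{err}(\lambda)\ge ce^{-C\|\lambda\|}$. By Lemma 2, reaching error $\epsilon$ within $T$ steps requires $\Lambda\le C(\log T+Z_T)$. If $\Lambda\ge C_0\log T$ with $C_0$ large, this forces $Z_T\ge c\Lambda$. For a task-selecting teacher, the $\zeta_t$ are bounded martingale differences. The maximal Azuma inequality, applied to each coordinate, gives the bound. ∎

*Proof of Theorem 2.* Apply Theorem 1 with $x$ a small multiple of $\Lambda$. For large $C_0$, Lemma 1 gives
$$\big|-\log\operatorname{err}(\lambda_{T+1})-m(X_{\Gamma_T})\big|\le\Lambda/2,$$
except with probability $Ce^{-c\Lambda}$. Up to this additive error, the probability in (3) lies between $\mathbb P(m(X_{\Gamma_T})\le\Lambda/3)$ and $\mathbb P(m(X_{\Gamma_T})\le2\Lambda)$.

By scaling and Lemmas 1 and 3, both probabilities are of order $\min\{1,\Lambda/\sqrt{\Gamma_T}\}$, which is at least $c/\sqrt T$. The additive error is at most $CT^{-cC_0}$. For large $C_0$, it is less than half the lower bound. This proves (3).

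For a constant rate, put $T_1=\lceil A\Lambda^2/\delta^2\rceil$ with $A$ a large constant. The hypotheses give $\Lambda\ge C_1\log(1/\delta)\ge C_1\log2$. For large $C_1$, this ensures $\Lambda\ge C_0\log T_1$ and rules out success with fewer than two demonstrations. Thus (3) applies for all $2\le T\le T_1$.

The upper bound in (3) gives $N\le T_1$. The lower bound gives $N\ge c\Lambda^2/\delta^2$ when $\delta$ is below a fixed constant. For the remaining $\delta\le\frac12$, Theorem 4 gives $N\ge c\Lambda^2$, which is of the same order. ∎

*Proof of Theorem 3.* Put $\bar X=\frac1T\int_0^TX_{\eta^2t}\,dt\in K$. By Theorem 1,
$$\mathbb P\big(\|\bar\lambda_T-\bar X\|>C\log T+x\big)\le Ce^{-cx}.\tag{13}$$

For the upper bound, use concavity of $h$, scaling, and part 2 of Lemma 3 with $n=\lceil T^{1/3}\rceil$. They give $m(\bar X)\ge cT^{1/3}$, except with probability $e^{-n/32}$. Take $x$ in (13) to be a small multiple of $T^{1/3}$. Since the error is bounded, Lemma 1 yields $\mathbb E\operatorname{err}(\bar\lambda_T)\le Ce^{-cT^{1/3}}$.

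For the lower bound, use the Brownian small-ball estimate $\mathbb P(W_t^*\le r)\ge ce^{-Ct/r^2}$. The event $W^*_{\eta^2T}\le T^{1/3}$ has probability at least $e^{-CT^{1/3}}$. On it, $\|\bar X\|\le CT^{1/3}$ by (9). Take $x$ to be a large multiple of $T^{1/3}$, so that the exceptional event in (13) has at most half this probability. On what remains, Lemma 1 gives $\operatorname{err}(\bar\lambda_T)\ge e^{-CT^{1/3}}$. ∎

## C Analysis of the Three-State Environment

We prove Theorem 5. Write $\lambda=(u,v)$ and $\kappa=\eta/2$. Transitions do not depend on actions, so the learner plays $a_\pm$ at *start* with probability
$$p_\pm=\frac{e^{-v\mp u}}{1+e^{-v-u}+e^{-v+u}}.$$
The rewards of $a_+$ and $a_-$ are $-3$ and $-1$. Hence
$$\operatorname{err}(\lambda)=3p_++p_-\ge\tfrac12\min\{1,e^{|u|-v}\}.\tag{14}$$
Let $\chi_t=3$ if $\xi_t$ visits *bonus*, and $\chi_t=-1$ otherwise. The update is
$$u_{t+1}=u_t+\kappa(\chi_t+p_+-p_-),\qquad v_{t+1}=v_t+\kappa(p_++p_-).$$

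**Agnostic.** Here $K=\{v\ge|u|\}$, the facet normals are $(\pm1,1)/\sqrt2$, and $\Sigma=\operatorname{diag}(\frac34,0)$. The instance is non-degenerate, so Theorem 2 applies.

**OmniTeacher.** Let $\lambda^*=(u^*,v^*)$. The value $v_{t+1}$ does not depend on $\chi_t$, so the teacher minimizes $|u_{t+1}-u^*|$. The two possible increments of $u$ lie in $(2\kappa,4\kappa)$ and $(-2\kappa,0)$, and their midpoint lies in $(0,2\kappa)$. Thus $u$ moves up when $u_t\le u^*-2\kappa$, and down when $u_t\ge u^*$.

Consequently, $u_t$ moves monotonically from $0$ towards the interval $[u^*-4\kappa,u^*+4\kappa]$. It cannot jump over this interval, and it stays there after entering. With $U_t=\max_{\tau\le t}|u_\tau|$, we obtain
$$U_t-8\kappa\le|u_t|\le U_t.$$

Put $y_t=v_t-U_t$ and $p=p_++p_-$. Then $p\le\min\{1,2e^{-y_t}\}$ and $y_{t+1}\le y_t+\kappa p$. By convexity of the exponential,
$$e^{y_{t+1}}\le e^{y_t}\big(1+(e^\kappa-1)p\big)\le e^{y_t}+2(e^\kappa-1).$$
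Since $y_1=0$, we have $e^{y_t}\le2e^\kappa t$. Inequality (14) now gives $\operatorname{err}(\lambda_t)\ge e^{-9\kappa}/(4t)$.

**BboxTeacher.** An expert trajectory has return $4$ if it visits *bonus*, and $0$ otherwise. The teacher therefore shows *bonus* whenever its estimate $\hat\nu$ of the learner's return is below $2$. Now put $y_t=v_t-u_t$. Then
$$y_{t+1}-y_t=\kappa(2p_--\chi_t),\qquad p_-\le e^{-y_t}.$$
With exact observation, $\hat\nu\le\nu^{\pi^E}=1$. Hence $\chi_t=3$ at every step, so $y_t\le0$, and (14) gives error at least $\frac12$.

With $k$ tests, each test return is at most $4$ times the indicator of visiting *bonus*. Markov's inequality, applied to the average of these indicators, gives $\hat\nu<2$ with conditional probability at least $\frac12$. In that case, $\chi_t=3$ throughout the following block of $B$ steps. The sum of the $\chi_t$ over a block thus has conditional mean at least $B$.

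Each step changes $y$ by at most $3\kappa$. If a block starts with $y\ge\log4+3\kappa B$, then $p_-\le\frac14$ throughout the block, and the expected change of $y$ is at most $-\kappa B/2$. Lemma 6, applied at the starts of blocks, gives $\sup_t\mathbb Ee^{cy_t}\le C$.

By (14), error at most $\epsilon<\frac12$ requires $y_t\ge\log\frac1{2\epsilon}$. Markov's inequality bounds the probability of this event by $C\epsilon^c$. ∎
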